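# The Optimal Speedup of Decentralized Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) is a principal application of decentralized stochastic compositional optimization, whose purpose is to divide the work among $K$ devices. We determine how far this is possible when the devices hold different tasks. For $\nu$ adaptation steps of size $\alpha$ and smooth sample losses, the number of oracle calls per device needed to reach a sufficiently small gradient norm $\epsilon$ is
$$\Theta\Big(\Big(\frac1K+\alpha^4\nu^2(\nu-1)^2\Big)\frac1{\epsilon^3}\Big),$$
with universal constants. Thus one-step MAML admits linear speedup at the optimal rate. With two or more steps, the speedup stops at order $(\nu\alpha)^{-4}$, even if communication is free. The upper bound is attained on every connected network by a method that corrects a locally tracked adaptation trajectory. The lower bound holds for all randomized algorithms, including those that use full Hessians and reuse samples.

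## 1 Introduction

A stochastic compositional problem nests one expectation inside a nonlinear function [19]. MAML [7] is a standard example. Given task losses $\ell^{(k)}(x)=\mathbb E_\xi[\ell^{(k)}(x;\xi)]$, it seeks an initialization that performs well after $\nu$ gradient steps:
$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^KF^{(k)}(x),\qquad F^{(k)}=\ell^{(k)}\circ\underbrace{g^{(k)}\circ\cdots\circ g^{(k)}}_{\nu},\qquad g^{(k)}(x)=x-\alpha\nabla\ell^{(k)}(x).\tag{1}$$
We call $\hat x$ an $\epsilon$-stationary point if $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$, and we quote all rates in this convention.

Gao and Huang [10] initiated decentralized training for compositional problems, with one-step MAML as their application. Their goal was linear speedup, and they stated a bound of $O(\epsilon^{-6}/K)$ samples per device. Later methods improved the dependence on accuracy to $O(\epsilon^{-4})$ [26] and $O(\epsilon^{-3})$ [9]. The last bound covers multi-step MAML, but it does not decrease with $K$. For problems without composition, $O(\epsilon^{-3}/K)$ is achievable [22].

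The difficulty is that each device must estimate its own adapted model from its own data. The estimation error passes through a nonlinear map and becomes a bias, which averaging over devices does not remove. It is therefore unclear whether the optimal rate and linear speedup are compatible. A hard instance for general compositions would not answer this question, because all levels of Eq. (1) are generated by a single loss.

We answer it with matching bounds. Throughout, let
$$\tau=\nu\alpha,\qquad\beta=\nu(\nu-1)\alpha^2 .$$
Our contributions are as follows.

- We give a decentralized method that uses $O((1/K+\beta^2)\epsilon^{-3}+\nu\epsilon^{-2})$ oracle calls per device, with no similarity assumption on the tasks. For $\nu=1$ this is $O(\epsilon^{-3}/K+\epsilon^{-2})$.
- We prove that every algorithm needs $\Omega((1/K+\beta^2)\epsilon^{-3}+\tau^2\epsilon^{-2})$ parallel oracle steps. The optimal asymptotic speedup is therefore $\Theta(\min\{K,\beta^{-2}\})$.
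- We show that, for small $\epsilon$, the optimal total number of calls is $\Theta((1+K\beta^2)\epsilon^{-3})$. This holds under any scheduling of the devices, and also for one machine holding all $K$ tasks.

## 2 Related Works

### 2.1 Stochastic Compositional Optimization Problem

Tracking the inner function goes back to stochastic compositional gradient descent [19]. Zhang and Xiao [24] nested the SARAH/SPIDER estimator [18, 6] and obtained $O(\epsilon^{-3})$ for a single multi-level composition. For an average of $K$ compositions, [15] obtained $O(K\epsilon^{-3})$ samples in total. Bounds independent of the number of tasks include $O(\epsilon^{-5})$ by variance reduction [13], $\tilde O(\epsilon^{-4})$ by multilevel Monte Carlo [12], and $O(\epsilon^{-3.5})$ by extrapolation under higher-order smoothness [11]. MAML itself is analyzed in [5, 14], and with a stored model for each task in [20].

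Our method combines the nested tracking and normalized steps of [24] with a first-order correction of the kind used in debiased estimation [3]. The analysis identifies the part of the bias that survives this correction, and the lower bound shows that its cost is unavoidable.

The lower bound builds on chain functions and hidden random directions [21, 2, 1]. The $\Omega(\epsilon^{-3})$ bound of [1] concerns one loss under mean-squared smoothness, and it places no limit on speedup in the leading term. Our construction hides each direction at a place that only a task's own adaptation trajectory visits.

### 2.2 Decentralized Training Methods

Gossip and gradient-tracking methods for local compositions appear in [10, 26, 9], and a diffusion method for MAML appears in [16]. The consensus estimate in Eq. (36) of [10] identifies each local inner function with the network average, so that argument does not cover different tasks. Other works obtain linear speedup by exchanging estimates of a common inner function [23, 17, 8]. Such pooling is unavailable in Eq. (1).

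That bias can limit the benefit of averaging is familiar from distributed estimation [25]. To our knowledge, the size of this effect for MAML, over all interactive algorithms, has not been determined before.

## 3 Decentralized Meta-Learning Method

### 3.1 Problem Definition

Device $k$ holds task $k$. In one *oracle call*, it selects a point and one of its samples, either fresh or previously used. It receives the value, gradient and Hessian of that sample loss. Our method uses only the gradient and one Hessian-vector product.

In one *slot*, each device makes at most one call. For synchronous methods such as those of [10, 9], the number of slots is the per-device sample complexity, up to the number of calls per sample. Communication is counted separately.

**Assumption 1.** *The communication graph is undirected and connected, with diameter $D$.*

Summing and broadcasting along a breadth-first tree computes an exact average in at most $2D$ rounds, with one vector per message.

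### 3.2 Corrected-Trajectory Decentralized Stochastic Compositional Gradient Descent Method

We omit the device index when discussing one task. Let $y_0=x$ and $y_{i+1}=y_i-\alpha\nabla\ell(y_i)$. The meta-gradient of this task is
$$(I-\alpha\nabla^2\ell(y_0))\cdots(I-\alpha\nabla^2\ell(y_{\nu-1}))\nabla\ell(y_\nu).\tag{2}$$

Each device keeps a state $s=(x,h_0,\dots,h_{\nu-1})$. It defines an approximate trajectory by $u_0=x$ and $u_{i+1}=u_i-\alpha h_i$. From a tuple $\omega=(\xi_i,\xi_i',\xi_i'')_{0\le i<\nu}$ of $3\nu$ independent samples, the device computes
$$\begin{aligned}
\delta_0&=0,\qquad \delta_{i+1}=(I-\alpha\nabla^2\ell(u_i;\xi_i))\delta_i+\alpha(h_i-\nabla\ell(u_i;\xi_i)),\\
\pi_\nu&=\frac1\nu\sum_{i<\nu}\big[\nabla\ell(u_\nu;\xi_i'')+\nabla^2\ell(u_\nu;\xi_i'')\delta_\nu\big],\\
\pi_i&=(I-\alpha\nabla^2\ell(u_i;\xi_i'))\pi_{i+1},\qquad G(s;\omega)=\pi_0 .
\end{aligned}\tag{3}$$
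The vector $\delta_\nu$ is a noisy estimate of $y_\nu-u_\nu$. It enters $G$ linearly, so its noise averages across devices.

Algorithm 1 tracks the trajectory locally and $G$ globally. A batch in place of a sample denotes the average over that batch.

---

**Algorithm 1** Corrected-Trajectory Decentralized SCGD (CT-DSCGD)

**Input:** $x_0$ and $\eta\in(0,1]$. Set $E=\lceil1/\eta\rceil$, $T=2E^2$ and $B=\lceil(1/K+\beta^2)/(\nu\eta)\rceil$.

For $t=0,\dots,T-1$, each device $k$ does the following. Iteration $t$ is a *restart* if $E$ divides $t$. Batches have size $EB$ at restarts and $B$ otherwise.

1. Set $u_{t,0}=x_t$. For $i=0,\dots,\nu-1$, draw a fresh batch $\mathcal B$ and set
$$h_{t,i}=\begin{cases}\nabla\ell(u_{t,i};\mathcal B)&\text{at a restart,}\\ h_{t-1,i}+\nabla\ell(u_{t,i};\mathcal B)-\nabla\ell(u_{t-1,i};\mathcal B)&\text{otherwise,}\end{cases}\qquad u_{t,i+1}=u_{t,i}-\alpha h_{t,i}.$$
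2. Let $s_t$ be the resulting state. Draw a fresh batch $\mathcal A$ of tuples and set
$$z_t^{(k)}=\begin{cases}G(s_t;\mathcal A)&\text{at a restart,}\\ z_{t-1}^{(k)}+G(s_t;\mathcal A)-G(s_{t-1};\mathcal A)&\text{otherwise.}\end{cases}$$
3. Compute $z_t=\frac1K\sum_kz_t^{(k)}$ over the network. Set $x_{t+1}=x_t-\eta z_t/\|z_t\|$, with no move if $z_t=0$.

**Output:** $x_{\hat t}$, where $\hat t$ is uniform among the $T/2$ indices with smallest $\|z_t\|$.

---

## 4 Convergence Analysis

### 4.1 Assumptions

As in [13, 24], every level is Lipschitz and smooth for each sample. For MAML this takes the following form.

**Assumption 2.** *Every sample loss is twice differentiable and satisfies*
$$\|\nabla\ell^{(k)}(x;\xi)\|\le1,\quad\|\nabla^2\ell^{(k)}(x;\xi)\|\le1,\quad\|\nabla^2\ell^{(k)}(x;\xi)-\nabla^2\ell^{(k)}(x';\xi)\|\le\|x-x'\|.$$

**Assumption 3.** *$0<\tau\le1/2$ and $F(x_0)-\inf F\le1$.*

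The value $1$ is a normalization. If the bounds hold with $\Lambda$ instead, replace $(\ell,\alpha,\epsilon)$ by $(\ell/\Lambda,\Lambda\alpha,\epsilon/\Lambda)$. Matrix and tensor norms are operator norms. The symbols $c,C$ and the notation $O,\Theta,\lesssim,\asymp$ refer to universal constants unless stated otherwise.

### 4.2 Convergence Rate

**Theorem 1.** *Let Assumptions 1–3 hold and $\epsilon\le1$. With $\eta=c\epsilon$, Algorithm 1 returns an $\epsilon$-stationary point using $O(D\epsilon^{-2})$ communication rounds and*
$$O\Big(\frac1{K\epsilon^3}+\frac{\beta^2}{\epsilon^3}+\frac\nu{\epsilon^2}\Big)$$
*slots.*

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $K,\nu\ge1$, $0<\tau\le1/2$ and $\epsilon\le c\alpha^3$. Consider a randomized algorithm with unlimited communication that returns an $\epsilon$-stationary point on every instance satisfying Assumptions 2–3, in every dimension.*

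*(i) Its worst-case number of slots is at least*
$$c\Big(\frac1{K\epsilon^3}+\frac{\beta^2}{\epsilon^3}+\frac{\tau^2}{\epsilon^2}\Big).$$

*(ii) If also $\epsilon\le c3^{-K}$, its worst-case total number of calls is at least $c(1+K\beta^2)\epsilon^{-3}$.*

Let $N_K(\epsilon)$ be the optimal worst-case number of slots. The two theorems give the following.

**Corollary 1.** *For $\epsilon\le c\min\{\alpha^3,1/(K\nu)\}$,*
$$N_K(\epsilon)=\Theta\big((1/K+\beta^2)\epsilon^{-3}\big),\qquad \frac{N_1(\epsilon)}{N_K(\epsilon)}=\Theta\big(\min\{K,\beta^{-2}\}\big).$$
*If also $\epsilon\le c3^{-K}$, the optimal total number of calls is $\Theta((1+K\beta^2)\epsilon^{-3})$.*

**Corollary 2.** *For all $K$ and $\epsilon\le c\alpha^3$, with constants depending only on $\alpha$ and $\nu$,*
$$N_K(\epsilon)=\begin{cases}\Theta(\epsilon^{-3}/K+\epsilon^{-2})&\text{if }\nu=1,\\ \Theta(\epsilon^{-3})&\text{if }\nu\ge2.\end{cases}$$

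**Remark 1.** One-step MAML has linear speedup up to order $1/\epsilon$ devices. For two or more steps, the $K$-independent rate of [9] cannot be improved in its dependence on $K$ and $\epsilon$.

**Remark 2.** The coefficient of $\epsilon^{-3}$ is determined uniformly in $K,\alpha,\nu$. The coefficient of $\epsilon^{-2}$ is only located between $\tau^2$ and $\nu$. The hard instances are high-dimensional, and we do not claim that the number of communication rounds is optimal.

### 4.3 Proof Sketch

**Proof sketch of Theorem 1.** An effective sample size $m$ locates the trajectory to within $\tau/\sqrt m$. In Eq. (2), the final gradient can be corrected to second order, because the Hessian is Lipschitz. The first Hessian is evaluated at the known point $x$. Only the other $\nu-1$ Hessians contribute a first-order bias, of size $(\nu-1)\alpha\tau/\sqrt m=\beta/\sqrt m$. Hence $m\approx\beta^2/\epsilon^2$ controls this bias along one unit of path length, and the optimization path has length $O(1/\epsilon)$.

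**Proof sketch of Theorem 2.** The instance has order $1/\epsilon$ stages. In each stage a task has a *key*, the mean of $m$ orthonormal sample vectors. A call reveals only one of these vectors. The key shifts the adaptation trajectory by about $\sigma=\tau/\sqrt m$.

We place bumps of radius about $\sigma$ at the shifted intermediate iterates. Their Hessians have size $\sigma$ and contribute $\tau\sigma\approx\epsilon$ to the meta-gradient. They are the only source of information about the next descent direction, and finding one requires half of a key. Different keys are unrelated, so a stage costs order $m\approx\tau^4/\epsilon^2$ slots. Complete proofs are in the Appendix.

## 5 Conclusion

We determined the optimal speedup of decentralized MAML with smooth sample losses. One adaptation step permits linear speedup at the optimal rate. A second step introduces a Hessian evaluated at a point that each device must estimate alone, and this limits the speedup to order $(\nu\alpha)^{-4}$. Algorithm 1 attains the optimal leading term in both cases.

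# A Appendix

We repeatedly use $(1+\alpha)^\nu\le2$ and $(1-\alpha)^\nu\ge1/2$.

## A.1 Convergence Analysis of Algorithm 1

**Lemma 1.** *Let $\ell$ satisfy Assumption 2 with a constant $L\le1$ in all three bounds, and let $F_\ell$ be its meta-objective. Then $\inf\ell\le F_\ell\le\ell$, $\|\nabla F_\ell\|\le2L$, and $\nabla F_\ell$ is $6L$-Lipschitz. Moreover,*
$$\|\nabla F_\ell(x)\|\ge\tfrac14\|\nabla\ell(x)\|,\qquad\|\nabla F_\ell(x)-\nabla\ell(x)\|\le2L\|\nabla\ell(x)\|.$$

*Proof.* Gradient steps do not increase $\ell$, and each $y_i$ is $2$-Lipschitz in $x$. Eq. (2) gives the gradient bound. Changing its factors one at a time gives the Lipschitz constant $4L+4\tau L^2\le6L$.

We have $\nabla\ell(y_{i+1})=(I-\alpha\tilde H_i)\nabla\ell(y_i)$, where $\tilde H_i$ is the mean Hessian on $[y_i,y_{i+1}]$. Thus $\nabla F_\ell(x)$ is obtained from $\nabla\ell(x)$ by applying $2\nu$ matrices, each within $\alpha L$ of $I$. The last two claims follow from $(1-\alpha)^{2\nu}\ge1/4$ and $e^{2\tau L}-1\le2L$. $\square$

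**Lemma 2.** *Let $\bar G(s)=\mathbb E_\omega G(s;\omega)$ and $\Delta_i=y_i-u_i$. Then*
$$\|\bar G(s)-\nabla F_\ell(x)\|\le2\alpha\sum_{i=1}^{\nu-1}\|\Delta_i\|+2\alpha\sum_{i=1}^{\nu-1}\|\Delta_i\|^2+\|\Delta_\nu\|^2 .$$

*Proof.* By independence, the expectations $\bar\delta_i,\bar\pi_i$ satisfy Eq. (3) with population derivatives. Taylor's formula gives
$$\Delta_{i+1}=(I-\alpha\nabla^2\ell(u_i))\Delta_i+\alpha(h_i-\nabla\ell(u_i))-\alpha r_i,\qquad\|r_i\|\le\tfrac12\|\Delta_i\|^2 .$$
Since $\Delta_0=0$, we get $\|\Delta_\nu-\bar\delta_\nu\|\le\alpha\sum_{i=1}^{\nu-1}\|\Delta_i\|^2$. Another Taylor expansion gives
$$\|\bar\pi_\nu-\nabla\ell(y_\nu)\|\le\|\Delta_\nu-\bar\delta_\nu\|+\tfrac12\|\Delta_\nu\|^2 .$$
The backward product amplifies this error by at most $2$. After replacing $\bar\pi_\nu$ by $\nabla\ell(y_\nu)$, replacing $u_i$ by $y_i$ in the $i$-th matrix changes the result by at most $2\alpha\|\Delta_i\|$. $\square$

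**Lemma 3.** *In Algorithm 1, $\|h_{t,i}\|\le3$. If $t$ is not a restart, then $\|u_{t,i}-u_{t-1,i}\|\le2\eta$ and $\|h_{t,i}-h_{t-1,i}\|\le2\eta$. The trajectory errors satisfy*
$$\big(\mathbb E\|\Delta_{t,i}\|^4\big)^{1/4}\lesssim\alpha\sqrt{\nu\eta/B}.$$

*Proof.* Between restarts, $\|h_{t,i}-h_{t-1,i}\|\le\|u_{t,i}-u_{t-1,i}\|$. By induction on $i$, the latter is at most $(1+\alpha)^i\eta$. It follows that $\|h_{t,i}\|\le1+2\eta(E-1)\le3$.

If $\mathbb EX=0$ and $\|X\|\le a$, expanding the fourth power gives $\mathbb E\|S+X\|^4\le\|S\|^4+8a^2\|S\|^2+3a^4$ for fixed $S$. By induction, a sum of martingale differences bounded by constants $a_j$ has fourth moment at most $4(\sum_ja_j^2)^2$.

Let $M_{t,i}=\sum_{l<i}(h_{t,l}-\nabla\ell(u_{t,l}))$. Order the samples since the last restart by iteration and then by level. Then $M_{t,i}$ is a sum of martingale differences. At most $\nu EB$ of them come from the restart and are bounded by $2/(EB)$. There are at most $\nu EB$ others, each bounded by $4\eta/B$. Hence $\|M_{t,i}\|_{L^4}\lesssim\sqrt{\nu\eta/B}$.

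Finally, $\|\Delta_{t,i}\|\le\alpha\sum_{l<i}\|\Delta_{t,l}\|+\alpha\|M_{t,i}\|$. Take $L^4$ norms, maximize over $i$, and use $\tau\le1/2$. $\square$

**Lemma 4.** *The error $e_t=z_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|^2\lesssim\eta^2$.*

*Proof.* Lemmas 2 and 3 and the choice of $B$ give, for each device,
$$\|\bar G(s_t)-\nabla F_\ell(x_t)\|_{L^2}\lesssim(\nu-1)\alpha^2\sqrt{\frac{\nu\eta}B}+\frac{\alpha^2\nu\eta}B=\beta\sqrt{\frac\eta{\nu B}}+\frac{\alpha^2\nu\eta}B\le2\eta .\tag{4}$$

To bound the variance, fix $\omega$. Every $\delta_i$, every $\pi_i$ and every partial matrix product in Eq. (3) has norm $O(1)$. If $t$ is not a restart, each changes by $O(\eta)$ from $s_{t-1}$ to $s_t$. Indeed, by Lemma 3, each step of a recursion contributes a change $O(\alpha\eta)$, and the formula for $\pi_\nu$ contributes $O(\eta)$.

Now replace one of the $3\nu$ samples. This changes $\delta_{i+1}$, $\pi_\nu$ or $\pi_i$ by $\alpha$ or $1/\nu$ times a bounded vector, and the change reaches $G$ through a bounded matrix. That vector and that matrix both vary by $O(\eta)$ between the two states. Thus the replacement changes $G(s_t;\omega)$ by $O(1/\nu)$. It changes $G(s_t;\omega)-G(s_{t-1};\omega)$ by $O(\eta/\nu)$.

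The Efron–Stein inequality [4] bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling each variable. Applied coordinatewise, it gives variances $O(1/\nu)$ and $O(\eta^2/\nu)$ for these two quantities.

The difference $z_t-\frac1K\sum_k\bar G^{(k)}(s_t^{(k)})$ is the sum of the corresponding centered batch averages since the last restart. These are martingale differences, so its second moment is at most
$$\frac C{\nu KEB}+\frac{CE\eta^2}{\nu KB}\lesssim\frac\eta{\nu KB}\le\eta^2 .$$
Combining this with Eq. (4) proves the lemma. $\square$

*Proof of Theorem 1.* Lemma 1 gives $F(x_{t+1})\le F(x_t)-\eta\|z_t\|+\eta\|e_t\|+3\eta^2$. Summing and using $T\ge2/\eta^2$, we obtain
$$\|z_{\hat t}\|\le\frac2T\sum_t\|z_t\|\le7\eta+\frac2T\sum_t\|e_t\|.$$
Also $\mathbb E\|e_{\hat t}\|^2\le\frac2T\sum_t\mathbb E\|e_t\|^2$. By Lemma 4, $\mathbb E\|\nabla F(x_{\hat t})\|^2\lesssim\eta^2$, which is at most $\epsilon^2$ for small $c$.

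Each block of $E$ iterations uses $O(\nu EB)$ slots. The total is $O(\nu B/\eta^2)$, as claimed. Each iteration computes one network average. $\square$

## A.2 Lower Bound for All Algorithms

Notation introduced in this subsection is local to it. The variable is $x=(w,v)$ with $w=(w',w'')$. The three blocks $w',w'',v$ have the same large dimension, and $x_0=0$. "Derivatives" means derivatives of orders one to three.

Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and write $\bar\Gamma=1-\Gamma$. Let $\Phi(a)=\frac18\int_{-\infty}^a\chi(t/4)\,dt$. Then $0\le\Phi\le1$, $\Phi'=1/8$ on $[-2,2]$, and $\Phi'=0$ outside $(-4,4)$.

### The chain

There are $J$ stages, each consisting of $n$ short links followed by one long link. Assume $J\ge n^6$ and put $\rho=8\sqrt{nJ}$. Take orthonormal vectors $u_j$ in the $w'$-space and orthonormal vectors $u_{j,l}$ in the $w''$-space. Define
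$$c_j=\langle u_j,w'\rangle,\qquad a_{j,l}=n\langle u_{j,l},w''\rangle\qquad(j\le J,\ l\le n).$$
For $1\le l\le n+1$, let
$$S_{j,l}=\Gamma\Big(\frac{\|w'\|}\rho\Big)+\Gamma\Big(\frac{\|nw''\|}\rho\Big)+\sum_{j'<j}\bar\Gamma(c_{j'})+\sum_{l'<l}\bar\Gamma(a_{j,l'}),\qquad C_{j,l}=\chi(2S_{j,l}).$$
With $P(y)=\frac{\rho^2}{32}\big(\sqrt{1+\|y\|^2/\rho^2}-1\big)$, define
$$H(w)=P(w')+\frac{P(nw'')}n-\sum_{j=1}^J\Big[\frac1n\sum_{l=1}^nC_{j,l}\Phi(a_{j,l})+C_{j,n+1}\Phi(c_j)\Big],\tag{5}$$
$$\Omega_{j,l}=\frac{a_{j,l}}{8n}C_{j,l}\chi(a_{j,l})\chi(2c_j),\quad\Omega=\sum_{j,l}\Omega_{j,l},\quad H_0=H+\Omega,\quad A_j=\chi(S_{j,1})\chi(c_j).$$
Adding $\Omega$ cancels the slope of $H$ at the entrance to each short link. Call $w$ *unfinished* if $\|w'\|\ge\rho$, or $\|nw''\|\ge\rho$, or $c_J<2$.

**Lemma 5.**

*(a) The $\Omega_{j,l}$ have disjoint supports. They satisfy $|\Omega_{j,l}|\le|a_{j,l}|/(8n)$ and $\|\nabla^k\Omega_{j,l}\|\lesssim n^{k-1}$ for $0\le k\le3$.*

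*(b) The $A_j$ have bounded derivatives. At each point, at most one of them has a nonzero value or derivative. Also, $A_j=1$ on the support of $\Omega_{j,l}$.*

*(c) The derivatives of $H$ and $H_0$ are $O(J)$. Moreover, $H_0\ge-3J$ and $H_0(0)\le0$.*

*(d) If $w$ is unfinished, then $\|\nabla H(w)\|\ge1/32$.*

*Proof.* Since $\bar\Gamma$ is nonnegative with bounded second derivative, $(\bar\Gamma')^2\lesssim\bar\Gamma$. So where $S_{j,l}\le1$, its two coordinate sums have bounded gradient in $(a,c)$. Their higher derivatives are diagonal with bounded entries. The radial terms have bounded derivatives in $w$, because $\rho\ge n$. The chain rule now gives the derivative bounds in (a) and (b).

If $|a_{j,l}|\le1$, then $S_{j,l'}\ge1$ for $l'>l$. If $|c_j|\le1$, then $S_{j',l'}\ge1$ for $j'>j$. Together with $S_{j,1}\le S_{j,l}$, these facts give the claims about supports.

For (c), evaluate a derivative of the $j$-th bracket in Eq. (5) on unit vectors $e_1,\dots,e_k$. The result is $O(1+n^3\sum_i\|e_i^{[j]}\|)$, where $e_i^{[j]}$ is the projection on $\mathrm{span}\{u_{j,l}\}_l$. By Cauchy–Schwarz, the sum over $j$ is $O(J+n^3\sqrt J)=O(J)$. The penalties and $\Omega$ satisfy the same bound. The value bounds follow from $0\le\Phi\le1$.

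For (d), write $\nabla P(y)=\mu(\|y\|)y$. We have $1/46\le\mu(r)\le1/32$ for $r\le\rho$, and $r\mu(r)\ge\rho/46$ for $r\ge\rho$.

Suppose $\|w'\|\ge\rho$. Remove from $w'$ its components along those $u_j$ with $|c_j|\le4$, and call the result $\tilde w$. Then $\|\tilde w\|^2\ge\|w'\|^2-\rho^2/4\ge\frac34\|w'\|^2$. In the direction $\tilde w$, all $\Phi$ and $\bar\Gamma$ terms have zero derivative, and every $C_{j,l}$ has nonpositive derivative. Hence $\|\nabla H\|\ge\mu(\|w'\|)\|\tilde w\|\ge1/32$. The same argument applies to $nw''$.

Otherwise both radial terms vanish locally. Take the first coordinate below $2$ in the order $a_{1,1},\dots,a_{1,n},c_1,a_{2,1},\dots$, and call its value $a$. Its own factor $C_{j,l}$ equals $1$, and all the factors are nondecreasing in $a$. The derivative of $H$ along the corresponding unit vector is therefore at most $-\Phi'(a)+\mu a$. This is at most $-1/16$ for $|a|\le2$, and at most $-2/46$ for $a<-2$. $\square$

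### Keys and constants

Some devices are organized into *groups*. For each stage $j$, a group has $m$ *pieces* $\theta_{j,1},\dots,\theta_{j,m}$ in the $v$-space, where $m$ is even. All pieces of all groups, together with one fixed unit vector $e$, are orthonormal. Samples $\xi$ are uniform on $\{1,\dots,m\}$. Each short-link index $l$ is assigned a set $\mathcal S_l$ of groups.

Put $r_0=2+\|\chi'\|_\infty$ and $\Pi(v)=\chi(\|v\|/(2r_0))\,v$. This map is bounded and $(r_0-1)$-Lipschitz, and it is the identity for $\|v\|\le r_0$. Fix a smooth radial $Q\ge0$ with bounded derivatives such that $Q(v)=\|v\|^2/2$ for $\|v\|\le r_0$ and $\|\nabla Q(v)\|\ge r_0$ elsewhere.

Set $\lambda=C_*\epsilon$ and $J=\lfloor c_*/\lambda\rfloor$. The universal constants $M,\kappa_0,\kappa$ below are chosen first, followed by a small $c_*$ and a large $C_*$. The constant $c$ of Theorem 2 is chosen last.

### Instance I: identical tasks

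All devices form one group. Take $n=1$, let $\mathcal S_1$ consist of that group, and let $m$ be the largest even integer at most $J^2$. Define
$$b(w;\xi)=\sqrt m\sum_jA_j(w)\theta_{j,\xi},\qquad b(w)=\mathbb E_\xi b(w;\xi).$$
Then $\|b(w)\|^2=\sum_jA_j^2\le1$. On the support of $\Omega_{j,1}$, $b(w)$ equals the unit vector $b_j=m^{-1/2}\sum_\xi\theta_{j,\xi}$. The sample loss is
$$\ell(w,v;\xi)=\lambda\Big[H_0-\sum_j\Omega_{j,1}\chi(2\|v-b_j\|)+M\Big(Q(v)-\langle b(w;\xi),\Pi(v)\rangle+\frac12\sum_jA_j^2\Big)\Big].$$
We call the summands containing $\Omega_{j,1}$ *gate terms*.

**Lemma 6.** *Instance I satisfies Assumptions 2–3, and $\|\nabla F(w,v)\|\gtrsim\lambda$ whenever $w$ is unfinished.*

*Proof.* By Lemma 5, the sample derivatives are $O(\lambda(J+\sqrt m))=O(c_*)$. By Lemma 1, $F(0)-\inf F\le\ell(0)-\inf\ell=O(c_*)$.

If $\|v-b(w)\|<1/4$, then locally $\ell=\lambda[H+M\|v-b(w)\|^2/2]$. Hence $\nabla_w\ell+\nabla b(w)^T\nabla_v\ell=\lambda\nabla H$. Since $\nabla b$ is bounded, Lemma 5(d) gives $\|\nabla\ell\|\gtrsim\lambda$.

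Otherwise, the $v$-gradient of $Q-\langle b,\Pi\rangle$ has norm at least $1/4$. It equals $v-b$ in the ball of radius $r_0$, and its norm is at least $1$ outside that ball. Thus $\|\nabla_v\ell\|\ge\lambda(M/4-C)\ge\lambda$ for large $M$. Lemma 1 transfers both bounds to $\nabla F$. $\square$

### Instances II and III: different tasks

Assume $K\ge5$. Let $p=0$ in Instance II and $p=1$ in Instance III. The latter requires $\nu\ge2$. There are three kinds of devices:

- $K'=\lfloor K/5\rfloor$ *keyed pairs*, which are the groups. Every $\mathcal S_l$ contains the same number $s\in[K'/2,K']$ of groups.
- $s$ *keyless pairs*.
- The remaining $K_0\ge K/5$ devices, each with the deterministic loss $\lambda H_0(w)+\kappa_0Q(v)$.

For a keyed pair, define
$$b(w;\xi)=\Big(1-\frac1m\sum_jA_j^2\Big)^{1/2}e+\sum_jA_j\theta_{j,\xi}.$$
For a keyless pair, set $b(w;\xi)=e$. In both cases $b(w)=\mathbb E_\xi b(w;\xi)$ is a unit vector. It takes a constant value $b_j$ on the supports of the $\Omega_{j,l}$.

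For a link $(j,l)$, write $t=\langle u_{j,l},w''\rangle$. Given a width $\sigma>0$, put
$$R=\big(\sigma^{2-p}\sqrt{t^2+\sigma^2}\big)^{1/(3-p)},\qquad d_i=v+i\alpha\kappa b_j,$$
$$q_{j,l}=\sigma^{2-p}\,\Omega_{j,l}\times\begin{cases}\chi(t/\sigma)&\text{for a keyed pair in }\mathcal S_l,\\0&\text{for any other keyed pair,}\\1-\chi(t/\sigma)&\text{for a keyless pair.}\end{cases}$$
Let $\mathcal I=\{\lceil\nu/2\rceil,\dots,\nu-1\}$, and let $\nu_i$ count the elements of $\mathcal I$ below $i$. The gate terms are
$$\Psi_{j,l}=\begin{cases}-q_{j,l}\,\chi(\|d_\nu\|/R)&\text{if }p=0,\\[2pt] \displaystyle\sum_{i\in\mathcal I}q_{j,l}\Big(\langle b_j,d_i\rangle+\frac{\alpha\kappa\nu_i}2q_{j,l}\Big)\chi(\|d_i\|/R)&\text{if }p=1.\end{cases}$$
One member of the pair has the sample loss
$$\ell(w,v;\xi)=\kappa\Big[\langle b(w;\xi),\Pi(v)\rangle+\sum_{j,l}\Psi_{j,l}(w,v)\Big],\tag{6}$$
and the other has $\ell(w,-v;\xi)$.

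Let $\lambda'=\kappa\sigma^2$ if $p=0$, and $\lambda'=\alpha\kappa^2|\mathcal I|\sigma$ if $p=1$. Choose $\sigma$ so that $2s\lambda'=K_0\lambda$. Let $m$ be the largest even integer at most $(\tau\kappa/(10\sigma))^2$. Then
$$\sigma\asymp\sqrt\epsilon,\quad m\asymp\tau^2/\epsilon\quad(p=0),\qquad\qquad\sigma\asymp\epsilon/\tau,\quad m\asymp\tau^4/\epsilon^2\quad(p=1).\tag{7}$$

Since $\epsilon\le c\alpha^3$ and $n^6\le J\lesssim1/\epsilon$, a small $c$ ensures $m\ge8$ and $\sigma\le1/n$. On the support of $\Omega_{j,l}$ we have $|t|\le1/n$, and it also ensures
$$\sigma\le R\le\sqrt{t^2+\sigma^2}\le2/n,\qquad R\le(2\sigma^{2-p})^{1/(3-p)}<\alpha\kappa/4.\tag{8}$$

**Lemma 7.** *The loss in Eq. (6) and its derivatives are $O(\kappa)$, with constants independent of $\kappa$. The contribution $U=\frac1K\sum_{k\text{ paired}}F^{(k)}$ is even in $v$ and satisfies*
$$U(w,0)=\mathrm{const}-\frac{K_0}K\lambda\,\Omega(w).$$

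*Proof.* The first term of Eq. (6) satisfies the stated bounds by Lemma 5(b). By Lemma 5(a) and Eq. (8), the summands of the gate terms have disjoint supports. It therefore suffices to bound one summand on its support.

Say that a function has *order* $r$ if its $k$-th derivative is $O(R^{r-k})$ for $0\le k\le3$. Orders add under multiplication. The relevant factors have the following orders.

- $\sigma^{2-p}\Omega_{j,l}$ has order $3-p$. Its absolute value is at most $\sigma^{2-p}|t|/8\le R^{3-p}/8$. For $k\ge1$, its $k$-th derivative is $O(\sigma^{2-p}n^{k-1})=O(R^{3-p-k})$.
- $\chi(t/\sigma)$ has order $0$, since $R\le2\sigma$ wherever it varies. Thus $q_{j,l}$ has order $3-p$.
- $1/R$ has order $-1$, since each differentiation costs a factor $O((t^2+\sigma^2)^{-1/2})=O(1/R)$.
- $d_i$ has order $1$, since $\|d_i\|\le R$. Thus $\chi(\|d_i\|/R)$ has order $0$.

For $p=1$, the factor in parentheses has order $1$. In both cases the summand has order $3$, which proves the bounds.

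We next compute the adaptation trajectory from $(w,0)$. Put $q=\sum_{j,l}q_{j,l}(w)$. Since $\|b(w)\|=1$ everywhere, $\nabla b(w)^Tb(w)=0$. So the $w$-gradient of $\langle b(w),v\rangle$ vanishes whenever $v$ is parallel to $b(w)$. All iterates below have $\|v\|\le1$, where $\Pi$ is the identity.

For $p=0$, the iterates are $(w,-i\alpha\kappa b(w))$. By Eq. (8), those with $i<\nu$ meet no gate. If $w$ lies in the support of some $\Omega_{j,l}$, the last iterate is at the center of that gate. Hence $F_\ell(w,0)=-\tau\kappa^2-\kappa q$.

For $p=1$, we claim that the $i$-th iterate is
$$\big(w,\ -\alpha\kappa(i+\nu_iq)\,b(w)\big).\tag{9}$$
This is clear if $w$ lies in the support of no $\Omega_{j,l}$. Otherwise $b(w)=b_j$, and at the point (9) we have $\|d_i\|\le|q|\le R^2/8<R/2$. By Eq. (8), the point meets no gate summand other than the $i$-th.

If $i\notin\mathcal I$, the gradient is $(0,\kappa b_j)$. If $i\in\mathcal I$, the cutoff equals $1$ locally, and
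$$\nabla_v\ell=\kappa(1+q)b_j,\qquad\nabla_w\ell=\kappa\big(\langle b_j,d_i\rangle+\alpha\kappa\nu_iq\big)\nabla q=0.$$
This proves Eq. (9) by induction. Since $\nu\notin\mathcal I$, we obtain $F_\ell(w,0)=-\alpha\kappa^2(\nu+|\mathcal I|q)$.

The other member of the pair has meta-objective $F_\ell(w,-v)$, so $U$ is even in $v$. Finally, the sum of $q$ over all pairs is $s\sigma^{2-p}\Omega$. The formula for $U(w,0)$ follows from $2s\lambda'=K_0\lambda$. $\square$

**Lemma 8.** *Instances II and III satisfy Assumptions 2–3, and $\|\nabla F(w,v)\|\gtrsim\lambda$ whenever $w$ is unfinished.*

*Proof.* For small $\kappa_0,\kappa,c_*$, the assumptions follow from Lemmas 1, 5 and 7. The deterministic loss is separable, so
$$F(w,v)=\frac{K_0}K\big(F_{\lambda H_0}(w)+F_{\kappa_0Q}(v)\big)+U(w,v).$$
Lemmas 1 and 5 give $\|\nabla F_{\lambda H_0}-\lambda\nabla H_0\|\lesssim c_*\lambda(\|\nabla H\|+1)$. By Lemma 7, Lemma 5(d) and $H=H_0-\Omega$, a small $c_*$ yields
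$$\|\nabla_wF(w,0)\|\ge\frac{K_0}K\cdot\frac\lambda{64}\ge\frac\lambda{320}.$$

Let $\delta=\min\{\|v\|,1\}$. Lemmas 1 and 7 give
$$\|\nabla U(w,v)-\nabla U(w,0)\|\le C\kappa\delta,\qquad\nabla_vU(w,0)=0,\qquad\|\nabla F_{\kappa_0Q}(v)\|\ge\kappa_0\delta/4.$$
Choose $\kappa$ so that $2C\kappa\le\kappa_0/20$. Then $\|\nabla_vF(w,v)\|\ge C\kappa\delta$, while $\|\nabla_wF(w,v)\|\ge\lambda/320-C\kappa\delta$. Adding these inequalities proves the lemma. $\square$

### What the oracle reveals

List the calls in chronological order, breaking ties within a slot by device index. We allow each call to depend on all earlier answers and to choose its sample index. This only strengthens the algorithm.

Call such a list *sufficient* if it contains $J$ consecutive blocks with the following property: in each block, every $\mathcal S_l$ contains a group that makes at least $m/2$ calls.

**Lemma 9.** *Consider any of the three instances and an algorithm whose finite budget permits no sufficient list. In a large enough dimension, there is a choice of hidden vectors for which the output is unfinished with probability at least $1/2$.*

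*Proof.* Draw the families $\{u_j\}$, $\{u_{j,l}\}$ and the pieces as independent uniformly random orthonormal families, with the pieces orthogonal to $e$. We compare the real run with an ideal run under the same budget.

*The ideal run.* It maintains a current link $(j,l)$, initially $(1,1)$. At the start of each stage, all groups are *closed*. A call is processed as follows.

1. If the device belongs to a group and uses sample $\xi$, reveal that group's piece $\theta_{j,\xi}$.
2. Answer using a truncated loss. In it, every coordinate $a_{j',l'}$ or $c_{j'}$ with an unrevealed direction is set to zero. If the device belongs to a closed group, its stage-$j$ gate terms are deleted.
3. If $m/2$ stage-$j$ pieces of the group are now revealed, declare it *open* and reveal its other stage-$j$ pieces.
4. While $\mathcal S_l$ contains an open group, reveal $u_{j,l}$ and advance $l$. After link $n$, reveal $u_j$ and all stage-$j$ pieces, and start the next stage.

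In the truncated loss, all terms belonging to later links and later stages vanish. The remaining terms involve only revealed vectors. Completing all stages would make the list of calls sufficient, so $u_J$ is never revealed.

*A likely event.* Fix $0<\iota<1/(5n)$, with also $\iota<\sigma/2$ in Instances II and III. Consider the event that every query and the output of the ideal run satisfy two conditions:

- If $\|w'\|\le2\rho$ and $\|nw''\|\le2\rho$, then all inner products of $w$ with unrevealed directions have absolute value at most $\iota$.
- If $\|v\|\le2$, then the projection of $v$ on the span of the unrevealed pieces has norm at most $\iota$.

The queries and the order of revelation are determined by the algorithm's randomness and the vectors already revealed. Conditionally on these, each unrevealed vector is uniform on the unit sphere of the appropriate orthogonal complement. Its expected squared inner product with a bounded query therefore tends to zero as the dimension grows. The numbers of queries and vectors do not depend on the dimension. By Markov's inequality and a union bound, the event has probability at least $1/2$ in a large enough dimension.

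*Agreement of the runs.* On this event, we show that the true and truncated losses agree near every query. If $\|w'\|>2\rho$ or $\|nw''\|>2\rho$, every term involving a hidden vector vanishes locally.

Otherwise, all unrevealed coordinates have absolute value below $1/4$. Their factors $\bar\Gamma(\cdot)$, $\chi(\cdot)$ and $\chi(2\,\cdot)$ equal $1$ locally, so the terms of later links and stages vanish. The current term of $H_0$ is
$$-\frac1nC_{j,l}\big(\Phi(a_{j,l})-a_{j,l}/8\big)=-\frac1nC_{j,l}\Phi(0),$$
as in the truncated loss. The current gate term of a keyless pair vanishes because $|t|<\sigma/2$. An open group has no current gate term, because it is not in $\mathcal S_l$.

It remains to check the stage-$j$ gate terms of a closed group. They vanish for $\|v\|>2$, so suppose $\|v\|\le2$. At least $m/2$ of the group's stage-$j$ pieces are unrevealed, and we project onto their span. In Instance I this gives
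$$\|v-b_j\|\ge1/\sqrt2-\iota>1/2.$$
In Instances II and III, for every $i\ge\nu/2$, it gives
$$\|d_i\|\ge\frac{i\alpha\kappa}{\sqrt{2m}}-\iota\ge\frac{10\sigma}{2\sqrt2}-\iota>2\sigma.$$
For a keyed pair, $R\le2\sigma$ on the support of each of its gate terms, including those of links already revealed. Thus all these gate terms vanish near the query.

By induction, the two runs coincide on the event. Their common output is unfinished, since $u_J$ is unrevealed. Averaging over the hidden vectors gives a fixed choice with the stated property. $\square$

*Proof of Theorem 2.* Choose $C_*$ so that Lemmas 6 and 8 give $\|\nabla F\|\ge2\epsilon$ at unfinished points. If the budget permits no sufficient list, Lemma 9 provides an instance with $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$. A successful algorithm must therefore be able to afford a sufficient list. Recall that $J\asymp1/\epsilon$.

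In Instance I, such a list contains at least $Jm/2\gtrsim\epsilon^{-3}$ calls. It occupies $\Omega(\epsilon^{-3}/K)$ slots. This gives the first term in both (i) and (ii). It also proves the whole theorem for $K\le4$, since $\beta,\tau\le1$. Assume from now on that $K\ge5$.

For (i), take $n=1$ and let $\mathcal S_1$ contain all keyed pairs. A pair makes at most two calls per slot, so each block spans at least $m/4$ slots. Consecutive blocks share at most one slot. Hence the number of slots is at least $J(m/4-1)\ge Jm/8$. By Eq. (7), Instance II gives $\Omega(\tau^2\epsilon^{-2})$. For $\nu\ge2$, Instance III gives $\Omega(\tau^4\epsilon^{-3})$. Since $\beta\le\tau^2$, and $\beta=0$ for $\nu=1$, taking the largest of the bounds proves (i).

For (ii), only $\nu\ge2$ remains. Use Instance III, and let $\mathcal S_1,\dots,\mathcal S_n$ be all sets of $\lceil K'/2\rceil$ keyed pairs. Then $n^6\le2^{6K/5}\le3^K\le J$ for small $c$. A collection of groups that meets every $\mathcal S_l$ has at least $K'/2$ members. Every block therefore contains at least $K'm/4$ calls, and the total is at least
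$$JK'm/4\gtrsim K\tau^4\epsilon^{-3}\ge K\beta^2\epsilon^{-3}.\qquad\square$$
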